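# How Many Samples Must Sample Average Approximation Clip When Selling Inventory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merchant sells an inventory at independent and identically distributed prices and pays a convex storage cost. Keehan, Philpott and Anderson showed that sample average approximation from $N$ past prices can incur an expected loss that is unbounded as the discount factor tends to 1. We determine how many extreme samples must be clipped (winsorized) to repair it. Prices are non-negative, atomless and integrable, and expected regret is measured in the worst case over the discount factor.

For the storage cost $y^\gamma/\gamma$ with $\gamma>1$, clipping $j$ samples at each end makes the regret tend to zero, for every distribution whose optimal value stays bounded, if and only if $j\ge 1/(\gamma-1)$. For a strictly convex cost with positive slope at zero, clipping $j_N=o(N)$ samples works for every distribution if and only if $j_N$ is at least of order $\log N$.

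For the power cost with $1<\gamma\le2$ and a sufficiently large initial inventory, clipping $\lceil1/(\gamma-1)\rceil$ samples is also locally minimax optimal, up to a factor depending only on $\gamma$. This holds around every distribution, at every sample size for which clipping is defined, and against policies that keep learning while they sell.

**Keywords:** multistage stochastic optimization, sample average approximation, winsorization, local minimax regret

## 1 Introduction

Sample average approximation (SAA) replaces an unknown distribution by the empirical distribution of a sample. In a multistage problem, one unusually large sample can then make a policy wait for an outcome that almost never occurs. Keehan, Philpott and Anderson [6, 7] exhibit this effect for a merchant selling an inventory. With exponential prices and a quadratic storage cost, the expected out-of-sample value of SAA tends to $-\infty$ as the discount factor $\beta$ tends to 1, for every sample size $N\ge2$.

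Model predictive control (MPC), which keeps only the sample mean, avoids the collapse in their example. But it does not converge to the optimal policy. One method trusts the sample too much, and the other keeps too little of it. This leads to the question:

> How much of the sample must SAA give up for its expected regret to vanish uniformly in the discount factor?

We study the policy that lowers the $j$ largest samples to the next largest, raises the $j$ smallest to the next smallest, and then applies SAA. For non-negative, atomless prices with finite mean, the answer is determined by the storage cost $C$.

- If $C(y)=y^\gamma/\gamma$ with $\gamma>1$, the least $j$ that works for all distributions with bounded optimal value is $\lceil1/(\gamma-1)\rceil$ (Theorem 6). For the quadratic cost of [6], one sample at each end suffices whenever the price has finite variance.
- If $C$ is strictly convex and $C'(0)>0$, no fixed $j$ works for all distributions. A sequence $j_N=o(N)$ does so exactly when $\liminf j_N/\log N>0$ (Theorem 7).
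- For the power cost with $1<\gamma\le2$, clipping is optimal up to a constant factor, provided that the initial marginal storage cost is at least twice the mean price (Theorem 9). The comparison is of worst-case regret over $\beta$ and over the distributions within a factor of two of any given one. The competing policy may know this neighbourhood and may learn from every new price.

Existing statistical theory for infinite-horizon SAA [2, 12] mainly concerns errors in the in-sample value. It does not control the rare samples responsible for the collapse. Russo, Zeevi and Zhang [11] study plug-in stopping rules as $\beta\to1$ and find that overestimation is much more harmful than underestimation. Their results concern relative regret in known location families, without a storage cost.

Ignoring extreme samples is an old remedy. It is used in one-stage pricing [5] and in mean estimation [8, 9], where the amount of trimming is set by a target accuracy or confidence level. Here it is set by the storage cost, through the length of time for which a mistake persists. The closest precedent for Theorem 9 is the distribution-by-distribution analysis of mean estimation by Dang, Lee, Song and Valiant [4]. We borrow its division of the error into a central variance and a tail bias, and its use of alternatives with bounded likelihood ratio. Our problem requires all tail means to be estimated at once, in expectation, under a weight of infinite mass, while new data arrive.

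Section 2 expresses regret as a weighted estimation error. Section 3 introduces clipping, and Section 4 determines how much is needed. Section 5 proves optimality. Section 6 gives rates for the quadratic cost, and Section 7 discusses the limits of the results.

## 2 The inventory problem

The stochastic inventory control problem of [6] is

$$\text{SIC:}\qquad \max\ \mathbb E\sum_{t=0}^\infty\beta^t\big(\tilde p^t(x^t-y^t)-C(y^t)\big),\qquad x^{t+1}=y^t\in[0,x^t].$$

Here $x^0>0$ and $\beta\in(0,1)$. Superscripts on prices and inventories denote time. The cost $C$ is increasing, strictly convex and continuously differentiable, with $C(0)=0$. Write $c=C'$ and $\bar c=c(x^0)$. By the *power cost* we mean $C(y)=y^\gamma/\gamma$ with $\gamma>1$, and for it we put

$$\theta=\frac1{\gamma-1}.$$

**Assumption 1.** *The samples $\tilde p_1,\dots,\tilde p_N$ and the prices $\tilde p^0,\tilde p^1,\dots$ are independent with common distribution $P$. This distribution is atomless, is supported in $[0,\infty)$, and has finite mean $\mu$.*

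Assumption 1 holds throughout. A *policy* chooses $y^t$ from the sample, the prices up to time $t$, and any independent randomization. It may depend on $\beta$.

Let $V_\beta$ be the optimal value when $P$ is known. The regret $R_\beta(\pi,P)$ of a policy $\pi$ is $V_\beta$ minus its expected reward, where the expectation includes the sample. The *uniform regret* is

$$R(\pi,P)=\sup_{0<\beta<1}R_\beta(\pi,P).$$

Let $F$ be the distribution function of $P$ and let $H=1-F$. For $r\ge0$ define

$$m(r)=\mathbb E(\tilde p-r)_+=\int_r^\infty H(s)\,ds,\qquad g(r)=\beta m(r)-(1-\beta)r.$$

Let $y(z)$ maximize $zy-C(y)$ over $[0,x^0]$, and let $C^*(z)$ be the maximum. The loss from choosing $y$ instead is

$$\Phi(y,z)=C^*(z)+C(y)-zy\ \ge 0.$$

The function $y(\cdot)$ is continuous and non-decreasing, and is the derivative of $C^*$. Integration by parts therefore gives

$$\Phi(y(\hat z),z)=\int_z^{\hat z}(v-z)\,dy(v)\le|\hat z-z|\,|y(\hat z)-y(z)|.\tag{1}$$

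A *target policy* sets $y^t=\min\{x^t,\hat y(\tilde p^t)\}$, where $\hat y$ is a non-increasing function with values in $[0,x^0]$ that is determined by the sample. Finally, let $\tilde M^t=\max\{\tilde p^0,\dots,\tilde p^t\}$ and

$$\nu_\beta(dr)=\frac{P(dr)}{(1-\beta F(r))^2},\qquad \nu=\nu_1.$$

Then $\nu_\beta\uparrow\nu$ as $\beta\uparrow1$, and $\nu([0,r])=F(r)/H(r)$.

**Lemma 1.** *The target $y(g(\cdot))$ is optimal, and $V_\beta=\mu x^0+\int C^*(g)\,d\nu_\beta$. Every policy satisfies*

$$R_\beta(\pi,P)\ge\sum_{t\ge0}\beta^t\,\mathbb E\,\Phi\big(y^t,g(\tilde M^t)\big).\tag{2}$$

*Every target policy satisfies*

$$R_\beta(\pi,P)=\int\mathbb E\,\Phi\big(\hat y(r),g(r)\big)\,\nu_\beta(dr).\tag{3}$$

*Proof.* Replacing $\tilde p^t$ by $\tilde M^t$ cannot decrease revenue. Summation by parts, justified by $\mathbb E\tilde M^t\le(t+1)\mu$, gives

$$\sum_t\beta^t\tilde M^t(x^t-y^t)=\tilde p^0x^0+\sum_t\beta^t(\beta\tilde M^{t+1}-\tilde M^t)y^t.$$

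Given the information at time $t$, the mean of $\beta\tilde M^{t+1}-\tilde M^t$ is $g(\tilde M^t)$. The expected reward is therefore at most

$$\mu x^0+\sum_t\beta^t\,\mathbb E\big[g(\tilde M^t)y^t-C(y^t)\big].$$

A target policy has $y^t=\hat y(\tilde M^t)$ and sells only when $\tilde p^t=\tilde M^t$, so for it this bound is an equality. Since $g$ is decreasing, $y(g(\cdot))$ is a target, and it maximizes every term. The formulas follow because $\tilde M^t$ has law $(t+1)F^t\,dP$ and $\sum_t(t+1)(\beta F)^t=(1-\beta F)^{-2}$. ∎

This optimal policy was derived for compactly supported prices in [6, Proposition 5]. Passing to the running maximum is the classical recall argument of optimal stopping [3], and is related to the representation of Bank and El Karoui [1].

We say that $P$ has *bounded value* if $\sup_\beta V_\beta<\infty$.

**Lemma 2.** *If $c(0)>0$, every $P$ has bounded value. For the power cost, bounded value is equivalent to each of the conditions $\int m^{\theta+1}d\nu<\infty$ and $\int_0^\infty m(s)^\theta ds<\infty$. For $\gamma=2$ it is equivalent to finite variance.*

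*Proof.* By monotone convergence, $\sup_\beta V_\beta=\mu x^0+\int C^*(m)\,d\nu$. The function $m$ is bounded and $\nu\{m\ge\epsilon\}<\infty$ for every $\epsilon>0$. So only the behaviour of $C^*$ near zero matters. If $c(0)>0$, then $C^*$ vanishes there. For the power cost, $C^*(z)=z^{\theta+1}/(\theta+1)$ on $[0,\bar c]$.

Next, $m(r)^{\theta+1}=(\theta+1)\int_r^\infty m^\theta H\,ds$, so Tonelli's theorem gives

$$\int m^{\theta+1}d\nu=(\theta+1)\int_0^\infty m^\theta F\,ds.$$

This proves the second equivalence. The last follows from $\int_0^\infty m\,ds=\mathbb E[(\tilde p)^2]/2$. ∎

## 3 Clipping the sample

**Definition 3.** *Let $N\ge2j+1$. Project every sample onto the interval between the $(j+1)$-th smallest and the $(j+1)$-th largest sample. Let $\hat H(s)$ be the fraction of projected samples exceeding $s$, and put*

$$\hat m(r)=\int_r^\infty\hat H(s)\,ds,\qquad\hat g(r)=\beta\hat m(r)-(1-\beta)r.$$

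*The clipped policy $W_j$ is the target policy with $\hat y=y(\hat g(\cdot))$.*

Thus $W_j$ is SAA applied to the projected sample, and $W_0$ is ordinary SAA. If $K(s)$ of the original samples exceed $s$, then $K(s)$ is binomial with parameters $N$ and $H(s)$, and

$$\hat H(s)=\begin{cases}0,&K(s)\le j,\\ K(s)/N,&j<K(s)<N-j,\\ 1,&K(s)\ge N-j.\end{cases}$$

In particular, $|\hat H-K/N|\le j/N$.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma$ and $j$. We write $\|\cdot\|_n$ for the $L^n$ norm over the sample, and put

$$\sigma(s)=\frac{F(s)H(s)}{\sqrt{1+NF(s)H(s)}}.$$

The next lemma shows that each clipped sample gives control of one more moment, however far into the tail we look.

**Lemma 4.** *For every $s$:*

*(i) $\|\hat H(s)\|_{j+1}\le2e\,H(s)$;*

*(ii) if $j\ge1$, then $\|\hat H(s)-H(s)\|_{j+1}\lesssim\sigma(s)$.*

*Proof.* Write $n=j+1$, $u=H(s)$ and $K=K(s)$. Since $N-j>N/2$, we have $\hat H\le(2K/N)\mathbf 1\{K\ge n\}$. For $K\ge n$,

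$$\frac{K(K-1)\cdots(K-n+1)}{K^n}\ge\frac{n!}{n^n}\ge e^{-n}.$$

The falling factorial in the numerator has mean at most $(Nu)^n$. This proves (i).

Replacing $K$ by $N-K$ replaces $\hat H$ by $1-\hat H$, so in (ii) we may assume $u\le1/2$. If $Nu<1$, then $\sigma\asymp u$ and (i) applies. If $Nu\ge1$, then $\sigma\asymp\sqrt{u/N}$. Rosenthal's inequality [10] gives

$$\mathbb E|K-Nu|^n\lesssim Nu+(Nu)^{n/2}\qquad(n\ge2).$$

Hence $\|K/N-u\|_n\lesssim\sqrt{u/N}$. Also $|\hat H-K/N|\le j/N\le j\sqrt{u/N}$. ∎

In the other direction, $j+1$ large samples are enough to make the policy hold all its inventory for a long time. Fix $r_0$ with $x^0m(r_0)\le C(x^0)/2$. Since $C^*\ge0$,

$$\Phi(x^0,m(r))\ge C(x^0)/2\qquad(r\ge r_0).\tag{4}$$

**Lemma 5.** *Let $n=j+1$, $b\ge\max\{2r_0,2\bar cN/n\}$ and $0<u\le\min\{H(b),n/N,1/2\}$. Then*

$$R(W_j,P)\ge\frac{C(x^0)}2\Big(\frac{Nu}{e^2n}\Big)^n\nu([r_0,b/2]).$$

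*Proof.* The event $K(b)\ge n$ has probability at least

$$\binom Nnu^n(1-u)^N\ge(Nu/n)^ne^{-2Nu}\ge\big(Nu/(e^2n)\big)^n.$$

On this event $\hat H\ge n/N$ on $[0,b]$, so $\hat m(r)\ge\bar c$ for $r\le b/2$. For such $r$, the target $y(\hat g(r))$ tends to $x^0$ as $\beta\uparrow1$. Apply Fatou's lemma to (3) and use (4). ∎

## 4 How many samples must be clipped

### 4.1 Power costs

**Theorem 6.** *Consider the power cost and fix an integer $j\ge0$.*

*(i) Suppose that $j\ge\theta$ and that $P$ has bounded value. Then $R(W_j,P)$ is finite for every $N\ge2j+1$ and tends to zero as $N\to\infty$, uniformly in $x^0$.*

*(ii) Suppose that $j<\theta$. Let $H(s)=(1+s)^{-\alpha}$ with $\gamma<\alpha<1+1/j$, where $1/0=\infty$. Then $P$ has bounded value, but for each $x^0$ there is $\kappa>0$ such that, for large $N$,*

$$R(W_j,P)\ge\kappa N^{1-j(\alpha-1)}\longrightarrow\infty.$$

*Proof.* (i) Let $Z=\hat m-m$ and $S_N(r)=\int_r^\infty\sigma(s)\,ds\le m(r)$. Since $j\ge1$, Lemma 4 and Minkowski's inequality give

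$$\|Z(r)\|_{j+1}\lesssim S_N(r).$$

Here $y(z)=\min\{z_+^\theta,x^0\}$. Moreover $|\hat g-g|\le|Z|$ and $\max\{g,\hat g\}\le m+|Z|$. For $\theta\ge1$, the integral in (1) therefore gives

$$\Phi(y(\hat g),g)\lesssim m^{\theta-1}Z^2+|Z|^{\theta+1}.\tag{5}$$

For $\theta<1$, the inequality in (1) gives $\Phi(y(\hat g),g)\le|Z|^{\theta+1}$. All these exponents of $|Z|$ are at most $j+1$. In both cases, (3) yields

$$R(W_j,P)\lesssim\int m^\theta S_N\,d\nu.$$

The right side does not involve $x^0$. Its integrand is at most $m^{\theta+1}$, which is integrable by Lemma 2. Also $S_N(r)\to0$ for each $r$, because $\sigma\to0$ pointwise and $\sigma\le H$. Dominated convergence proves (i).

(ii) The interval for $\alpha$ is non-empty because $\gamma=1+1/\theta$. We have $m(s)=(1+s)^{1-\alpha}/(\alpha-1)$ and $(\alpha-1)\theta>1$, so the value is bounded. Apply Lemma 5 with $b=2\bar cN$ and $u=H(b)$. The probability factor has order $N^{(1-\alpha)(j+1)}$, and $\nu([r_0,b/2])$ has order $N^\alpha$. ∎

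### 4.2 Costs with positive slope at zero

The number $\lceil\theta\rceil$ diverges as the cost approaches a linear one. When $c(0)>0$, the amount of clipping has to grow with the sample.

**Theorem 7.** *Suppose that $c(0)>0$ and $j_N/N\to0$, and fix $x^0$. Then $R(W_{j_N},P)\to0$ for every $P$ satisfying Assumption 1 if and only if*

$$\liminf_{N\to\infty}\frac{j_N}{\log N}>0.$$

*Proof.* Suppose first that $n=j_N+1\ge\epsilon\log N$ for large $N$. Choose $r_1$ with

$$0<2e\,m(r_1)\le c(0)e^{-3/\epsilon}.$$

We bound (3), with $\nu$ in place of $\nu_\beta$, on three regions.

On $[0,r_1]$, which has finite $\nu$-measure, (1) bounds the integrand by $x^0\int_0^\infty\mathbb E|\hat H-H|\,ds$. By Lemma 4(i) and the binomial variance,

$$\mathbb E|\hat H-H|\le\min\{(2e+1)H,\ j_N/N+N^{-1/2}\}.$$

So this contribution tends to zero by dominated convergence.

For $r>r_1$ we have $y(g(r))=0$. Also $y(\hat g(r))=0$ unless $\hat g(r)>c(0)$. Hence (1) gives

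$$\Phi(y(\hat g),g)\le x^0\hat m\,\mathbf 1\{\hat m>c(0)\}.$$

Lemma 4(i) and Minkowski's inequality give $\|\hat m(r)\|_n\le2e\,m(r)$. Therefore

$$\mathbb E\big[\hat m\,\mathbf 1\{\hat m>c(0)\}\big]\le c(0)\big(2e\,m/c(0)\big)^n\le c(0)N^{-3}.$$

The region where $r>r_1$ and $H(r)\ge N^{-2}$ has $\nu$-measure at most $N^2$. It contributes at most $x^0c(0)/N$.

On the remaining region, use $\mathbb E\hat H(s)\le\mathbb P[K(s)\ge n]\le(NH(s))^n$. This gives $\mathbb E\hat m(r)\le\mu N^nH(r)^{n-1}$. For large $N$ the contribution is at most

$$x^0\mu N^n\int_0^{N^{-2}}q^{n-3}\,dq\le x^0\mu N^{4-n}\longrightarrow0.$$

None of these bounds depends on $\beta$, so sufficiency follows.

Now suppose that the lower limit is zero. Choose an increasing sequence $N_i$ such that $n_i=j_{N_i}+1$ and $b_i=2\bar cN_i/n_i$ satisfy

$$(i+2)n_i\le\tfrac12\log N_i,\qquad b_1\ge\max\{2,4\bar c\},\qquad b_{i+1}\ge4b_i.$$

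Put $q_i=2^{-i}n_i/N_i$, so that $q_1\le1/4$ and $q_{i+1}\le q_i/8$. Let $P$ spread mass $q_i$ uniformly on $[b_i,2b_i]$ for each $i\ge1$, and spread the remaining mass uniformly on $[0,1]$. Its mean is at most $1+4\bar c$. Moreover $H(b_i)\ge q_i$ and $H(b_i/2)\le2q_i$.

For large $i$, Lemma 5 with $N=N_i$, $b=b_i$ and $u=q_i$ gives

$$R(W_{j_{N_i}},P)\ge\frac{C(x^0)}2N_i^{-1/2}\Big(\frac{N_i}{n_i}-\frac1{H(r_0)}\Big)\longrightarrow\infty.\qquad∎$$

### 4.3 Updating instead of clipping

Another remedy, discussed in [6, Section 8], is to add each new price to the sample. Let $U$ be the policy that at time $t$ uses the unclipped SAA target computed from all $N+t+1$ observations. It can fail where clipping a fixed number of samples succeeds.

**Proposition 8.** *Consider the power cost and $H(s)=(1+s)^{-\alpha}$, where $1<\gamma<\alpha<2$. For each $x^0$ there is $\kappa>0$ such that $R(U,P)\ge\kappa N^{2-\alpha}$ for large $N$.*

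*Proof.* Let $b=4\bar cN$. With probability of order $N^{1-\alpha}$, some initial sample exceeds $b$. Suppose that this happens, that $t<N$, and that $r_0\le\tilde M^t\le b/2$.

At each time up to $t$, the empirical version of $m$ at the current price is at least $(b/2)/(2N)=\bar c$. Hence $y^t\to x^0$ as $\beta\uparrow1$.

The condition on $\tilde M^t$ is independent of the sample. Its probability is at least $P([r_0,b/2])F(b/2)^N$, which tends to $H(r_0)>0$. Apply Fatou's lemma and (4) to the first $N$ terms of (2). ∎

## 5 Optimality of clipping

In this section $C$ is the power cost with $1<\gamma\le2$, so $\theta\ge1$. A policy that knows $P$ has zero regret, so we compare policies over the neighbourhood

$$\mathcal N(P)=\Big\{Q\ll P:\ \tfrac12\le\frac{dQ}{dP}\le2\Big\}.$$

The answer is expressed through quantiles of $P$. For $k\in\mathbb Z$, let $s_k$ be the smallest price with $F(s_k)/H(s_k)=2^k$. Define

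$$B_k=[s_k,s_{k+1}),\qquad D_k=s_{k+1}-s_k,\qquad m_k=m(s_k),$$

$$w_k=2^{-|k|},\qquad a_k=D_kw_k,\qquad\rho_k=\min\{1,(Nw_k)^{-1/2}\}.$$

With $L=\lfloor\log_2N\rfloor$, put

$$A_k^2=\sum_{i\ge k,\ |i|\le L}a_i^2\rho_i^2,\qquad E_k=\sum_{i\ge k,\ |i|>L}a_i,$$

$$\Psi_N(P)=\sum_{k\in\mathbb Z}2^km_k^{\theta-1}(A_k^2+E_k^2).$$

The term $A_k$ measures sampling error in blocks that the sample is likely to reach. The term $E_k$ measures the effect of blocks that it is likely to miss.

**Theorem 9.** *Consider the power cost with $1<\gamma\le2$. Let $j\ge\theta$ and $N\ge2j+1$, and let $P$ satisfy Assumption 1.*

*(i) For every $x^0$,*
$$\sup_{Q\in\mathcal N(P)}R(W_j,Q)\lesssim\Psi_N(P).$$

*(ii) If $c(x^0)\ge2\mu$, then*
$$\underline R:=\liminf_{\beta\uparrow1}\ \inf_\pi\ \sup_{Q\in\mathcal N(P)}R_\beta(\pi,Q)\gtrsim\Psi_N(P).$$

*The infimum is over all policies, including those that depend on $P$. The constants depend only on $\gamma$ and $j$, and $\Psi_N(P)$ may be infinite.*

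We first record some elementary estimates. The blocks $B_k$ carry all the mass of $P$, and

$$P(B_k)=\frac{2^k}{(1+2^k)(1+2^{k+1})}\in[w_k/6,\ w_k].$$

On $B_k$ we have

$$F\asymp2^{k/2}w_k^{1/2},\qquad H\asymp2^{-k/2}w_k^{1/2},\qquad\sigma\asymp w_k\rho_k.\tag{6}$$

Consequently $\sum_{i\ge k}a_i\lesssim m_k$ for all $k$, and the two sides are comparable when $k\ge0$. Also $\rho_i=1$ for $|i|>L$. For each $\lambda>0$, the geometric sum $\sum_{|i|\le L}\rho_i^\lambda$ is bounded independently of $N$.

We also use the discrete Hardy inequality. For $v_i\ge0$, $q\ge1$ and $k_0\ge-\infty$,

$$\sum_{k\ge k_0}2^k\Big(\sum_{i\ge k}v_i\Big)^q\le(1-2^{-1/q})^{-q}\sum_{k\ge k_0}2^kv_k^q.\tag{7}$$

It follows by applying the triangle inequality in $\ell^q$ to $\sum_{l\ge0}2^{-l/q}\big(2^{(k+l)/q}v_{k+l}\big)$.

### 5.1 The upper bound

*Proof of Theorem 9(i).* Fix $Q\in\mathcal N(P)$. Its functions $F_Q,H_Q,m_Q$ are within a factor of two of $F,H,m$. Thus (6) also holds for $Q$ on the blocks of $P$, and $\nu_Q(B_k)\lesssim2^k$.

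Fix $r\in B_k$ and write

$$Z=\int_r^\infty(\hat H-H_Q)\,ds=Z'+Z'',$$

where $Z'$ comes from blocks with $|i|\le L$ and $Z''$ from the other blocks. Beyond all the blocks the integrand vanishes almost surely. Lemma 4 and Minkowski's inequality give $\|Z''\|_{j+1}\lesssim E_k\lesssim m_k$. Hence

$$\mathbb E|Z''|^2\lesssim E_k^2,\qquad\mathbb E|Z''|^{\theta+1}\lesssim m_k^{\theta-1}E_k^2.$$

In the estimates for $Z'$, all summation indices are at least $k$ and have absolute value at most $L$. Replacing $\hat H$ by $K/N$ changes $Z'$ by at most

$$\frac jN\sum_iD_i=j\sum_ia_i\rho_i^2\lesssim A_k,$$

by Cauchy–Schwarz. After this replacement the integral has mean zero. For $s\le s'$, the covariance of $K(s)/N$ and $K(s')/N$ is $F_Q(s)H_Q(s')/N$. By (6), the variance of the integral is therefore at most a constant times

$$\sum_{i\le l}2^{(i-l)/2}(a_i\rho_i)(a_l\rho_l)\lesssim A_k^2.$$

Thus $\mathbb E|Z'|^2\lesssim A_k^2$. If $\theta>1$, then Lemma 4 and the inequalities of Minkowski and Hölder also give

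$$\mathbb E|Z'|^{\theta+1}\lesssim\Big(\sum_ia_i\rho_i\Big)^{\theta+1}\le\Big(\sum_ia_i^2\rho_i^2\Big)\Big(\sum_ia_i\Big)^{\theta-1}\sum_i\rho_i^{\theta-1}\lesssim m_k^{\theta-1}A_k^2.$$

By (5), the integrand of (3) is at most a constant times $m_k^{\theta-1}(A_k^2+E_k^2)$ on $B_k$. Integrating and summing over $k$ proves (i). ∎

### 5.2 The lower bound

We perturb $P$ with independent random signs, as in Assouad's method [13, Chapter 2]. Inequality (2) lets us deal with learning. It charges the policy for its error about the distribution above the highest price seen so far, and the new prices carry no information about perturbations confined to that region.

*Proof of Theorem 9(ii).*

**Step 1: a quadratic loss.** Let $0<z\le\bar c$ and $y\in[0,x^0]$. Take $\hat z=c(y)$ in (1), and keep only the half of the integration interval nearest $z$. There $v\ge z/2$, so

$$\Phi(y,z)\gtrsim z^{\theta-1}(c(y)-z)^2.\tag{8}$$

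**Step 2: perturbations.** Define

$$h_i=\frac{w_i\rho_i}{24}\left(\frac{\mathbf 1_{B_{i+1}}}{P(B_{i+1})}-\frac{\mathbf 1_{B_{i-1}}}{P(B_{i-1})}\right).$$

Since $P(B_{i\pm1})\ge w_i/12$, we have

$$\int h_i\,dP=0,\qquad|h_i|\le\tfrac12,\qquad\int h_i^2\,dP\le w_i\rho_i^2/24.$$

The perturbation $h_i$ moves mass upward across $B_i$. Therefore $\Delta_i(r)=\int(p-r)_+h_i(p)\,P(dp)$ is non-negative for every $r$, and

$$\Delta_i(r)\ge a_i\rho_i/24\qquad(r\le s_i).\tag{9}$$

Call a finite family $\mathcal G$ of disjoint, finite, non-empty subsets of $\mathbb Z$ a *design* if:

- all the integers used are congruent modulo 3; and
- each $G\in\mathcal G$ is a singleton or is contained in $\{|i|>L\}$.

Put $h_G=\sum_{i\in G}h_i$ and $\Delta_G=\sum_{i\in G}\Delta_i$. The functions $h_i$ used in a design have disjoint supports. Since $w_i\rho_i^2\le1/N$ and $\sum_{|i|>L}w_i<4/N$, we get $\int h_G^2\,dP\le1/(6N)$.

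Choose independent uniform signs $\omega_G$, and let

$$dQ_\omega=\Big(1+\sum_{G\in\mathcal G}\omega_Gh_G\Big)dP.$$

Then $Q_\omega\in\mathcal N(P)$, and its function $g$ is $g_\omega=g+\beta\sum_G\omega_G\Delta_G$.

**Step 3: the sample leaves the signs uncertain.** Because the supports are disjoint, the likelihood of the sample factorizes over $G$. So the signs are independent given the sample.

Fix all signs except $\omega_G$, and let $f_\pm$ be the two possible densities of the sample. Then

$$\int\sqrt{f_+f_-}\ge\Big(1-\int h_G^2\,dP\Big)^N\ge\frac56.$$

The expected posterior variance of $\omega_G$ is

$$\int\frac{2f_+f_-}{f_++f_-}\ge\int\min\{f_+,f_-\}\ge\frac12\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac13.$$

Now take any $\mathcal G'\subseteq\mathcal G$ and condition on the signs outside $\mathcal G'$. The posterior variances add. Hence, for each $r$, every possibly randomized function $\tilde z$ of the sample satisfies

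$$\mathbb E(\tilde z-g_\omega(r))^2\ge\frac{\beta^2}3\sum_{G\in\mathcal G'}\Delta_G(r)^2.\tag{10}$$

**Step 4: the new prices.** We bound the worst-case regret below by the average of (2) over $\omega$. Consider any finite set of indices $k$ with

$$2m_{k-2}\le\bar c.\tag{11}$$

Under the hypothesis of (ii), every $k$ satisfies (11). For $\beta$ close enough to 1, we have $m_k/4\le g_\omega\le\bar c$ on $B_{k-2}$ for all the chosen $k$ and all $\omega$. So (8) applies there.

Fix $k$ and $t$, and let $\mathcal G'=\{G\in\mathcal G:\min G\ge k\}$. On the event $\tilde M^t\in B_{k-2}$, all the prices $\tilde p^0,\dots,\tilde p^t$ lie below $s_{k-1}$. Every $h_G$ with $G\in\mathcal G'$ vanishes there, so the density of these prices does not involve the signs in $\mathcal G'$. We may therefore condition on these prices and on the other signs, and apply (10) with $\tilde z=c(y^t)$ and $r=\tilde M^t$.

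Once $1-\beta\le H(s_{k-2})$, the total weight of these events is

$$\sum_t\beta^t\,\mathbb P_\omega[\tilde M^t\in B_{k-2}]=\int_{B_{k-2}}\frac{dQ_\omega}{(1-\beta F_\omega)^2}\ge\frac{P(B_{k-2})}{18H(s_{k-2})^2}\gtrsim2^k.$$

For fixed $t$, the events for different $k$ are disjoint. Use (8)–(10), let $\beta\uparrow1$, and then enlarge the finite set of indices. This gives

$$\underline R\gtrsim\sum_{k\text{ satisfying (11)}}2^km_k^{\theta-1}\sum_{G\in\mathcal G:\ \min G\ge k}\Big(\sum_{i\in G}a_i\rho_i\Big)^2.\tag{12}$$

A second bound uses only the term $t=0$ of (2). Since $Q_\omega\ge P/2$, we may replace the law of $\tilde p^0$ by $P$ at the cost of a factor of two. The price is then independent of all the signs, and (10) applies with $\mathcal G'=\mathcal G$. For $k\le0$ we have $P(B_{k-2})\gtrsim2^k$. Using (9) and $\Delta_i\ge0$, we obtain

$$\underline R\gtrsim\sum_{k\le0}2^km_k^{\theta-1}\sum_{G\in\mathcal G}\Big(\sum_{i\in G,\ i\ge k}a_i\rho_i\Big)^2.\tag{13}$$

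**Step 5: choosing designs.** In each application below, we treat the three residue classes separately and exhaust each by finite sets. This costs only a constant factor.

Designs made of singletons in (12) give

$$\underline R\gtrsim T:=\sum_k2^km_k^{\theta-1}\sum_{i\ge k}a_i^2\rho_i^2.$$

This controls the terms of $\Psi_N$ involving $A_k$.

Write $E_k=E_k^-+E_k^+$, separating the indices $i<-L$ from the indices $i>L$. A design with one set $G\subset\{i<-L\}$ in (13) controls $\sum_k2^km_k^{\theta-1}(E_k^-)^2$, since $E_k^-=0$ for $k\ge0$. A design with one set $G\subset\{i>L\}$ in (12) controls $\sum_{k\le L}2^km_k^{\theta-1}(E_k^+)^2$.

For $k>L$, we have $E_k^+=\sum_{i\ge k}a_i\asymp m_k$ and $\rho_k=1$. By (7),

$$\sum_{k>L}2^km_k^{\theta-1}(E_k^+)^2\lesssim\sum_{k>L}2^ka_k^{\theta+1}\lesssim\sum_{k>L}2^km_k^{\theta-1}a_k^2\le T.$$

Every part of $\Psi_N$ is now bounded by a constant times $\underline R$. ∎

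## 6 Quadratic cost examples

We return to the cost $C(y)=y^2/2$ used in the examples of [6]. Here the rate simplifies. The restriction on $x^0$ can also be removed if constants may depend on the problem.

**Corollary 10.** *Let $\gamma=2$. Fix any $x^0>0$ and any $P$ with finite variance. For $N\ge3$, both $\sup_{Q\in\mathcal N(P)}R(W_1,Q)$ and $\underline R$ are comparable to*

$$\sum_{k\ge0}D_k^2\min\{2^{-k},1/N\},$$

*with constants depending only on $P$ and $x^0$.*

*Proof.* Put $u_k=2^ka_k^2\rho_k^2$. This equals the displayed summand for $k\ge0$, and $u_k\le D_k^2/N$ for every $k$. Since $A_k+E_k\le\sum_{i\ge k}a_i\rho_i$, inequality (7) gives $\Psi_N\lesssim\sum_ku_k$. Theorem 9(i) then bounds both quantities above by a constant times $\sum_ku_k$.

Choose $k_0\ge0$ such that (11) holds for all $k\ge k_0$. The proof of (12) used no other condition on $x^0$, so singleton designs give $\underline R\gtrsim\sum_{k\ge k_0}u_k$. The omitted terms sum to at most $s_{k_0}^2/N$, whereas $u_{k_0}\ge2^{-k_0}D_{k_0}^2/N>0$. They therefore affect only the constant. ∎

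Substituting standard quantile asymptotics gives the following orders as $N\to\infty$.

| Price distribution | $D_k$ as $k\to\infty$ | Optimal order, attained by $W_1$ |
|---|---|---|
| Bounded support | summable | $1/N$ |
| Half-normal | order $k^{-1/2}$ | $(\log\log N)/N$ |
| Exponential | order $1$ | $(\log N)/N$ |
| Lognormal, log-variance $\tau^2$ | order $k^{-1/2}e^{\tau\sqrt{2k\log2}}$ | $e^{2\tau\sqrt{2\log N}}/(N\sqrt{\log N})$ |
| Pareto, index $\alpha>2$ | order $2^{k/\alpha}$ | $N^{2/\alpha-1}$ |

For comparison, the worst-case regret of unclipped SAA can be computed exactly.

**Proposition 11.** *For $\gamma=2$ and every $N\ge1$,*

$$\sup_{x^0>0}R(W_0,P)=\frac1N\int_{\{s\ge0:\ H(s)>0\}}F(s)^2\,\frac{m(s)}{H(s)}\,ds.$$

*Proof.* By (1), $\Phi(y(\hat g),g)\le(\hat m-m)^2/2$, with equality in the limit $\beta\uparrow1$, $x^0\to\infty$. By (3) and Fatou's lemma, the supremum is $\frac12\int\operatorname{Var}\hat m(r)\,\nu(dr)$. The covariance formula in Section 5.1 gives

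$$\operatorname{Var}\hat m(r)=\frac2N\int_r^\infty F(s)m(s)\,ds.$$

Apply Tonelli's theorem and $\nu([0,s])=F(s)/H(s)$. ∎

This quantity is infinite for every unbounded distribution in the table. That includes the half-normal, for which $m(s)/H(s)$ has order $1/s$.

MPC fails for a different reason. It uses $(\bar p-r)_+$ in place of $\hat m(r)$, where $\bar p$ is the sample mean, so its target tends to zero at every $r>\mu$. By (3) and Fatou's lemma, the lower limit of its uniform regret is at least $\int_{r>\mu}C^*(m)\,d\nu>0$.

## 7 Discussion

The collapse of SAA found in [6] can be repaired without reducing the sample to its mean. For a quadratic storage cost and prices of finite variance, changing two observations makes the expected regret vanish uniformly in the discount factor. It then vanishes at the best locally minimax rate, even among policies that continue to learn. As the cost becomes closer to linear, heavier-tailed prices have bounded value, and more observations must be changed.

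The results have three limits. The constants in Theorem 9 are not sharp, so it does not say that clipping improves on SAA or MPC in each instance. Its lower bound concerns $\beta\uparrow1$ and power costs with $1<\gamma\le2$; for $\gamma>2$, and for $c(0)>0$, we have found the required amount of clipping but not the optimal rate. Finally, Lemma 1 relies on a single product whose inventory only decreases. We do not know how much clipping is needed when several products share a storage cost.

## References

[1] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 32(1B):1030–1067, 2004.

[2] X. Chen, E. S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

[3] Y. S. Chow, H. Robbins, and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

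[4] T. Dang, J. C. H. Lee, M. Song, and P. Valiant. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784, 2023.

[5] P. Dhangwatnotai, T. Roughgarden, and Q. Yan. Revenue maximization with a single sample. *Games and Economic Behavior*, 91:318–333, 2015.

[6] D. S. T. Keehan, A. B. Philpott, and E. J. Anderson. Sample average approximation and model predictive control for multistage stochastic optimization. Preprint, Optimization Online, 2024.

[7] D. S. T. Keehan, A. B. Philpott, and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097, 2025.

[8] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 49(1):393–410, 2021.

[9] R. I. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

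[10] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

[11] D. Russo, A. Zeevi, and T. Zhang. Learning to stop with surprisingly few samples. arXiv:2102.10025, 2021.

[12] A. Shapiro and Y. Cheng. Central limit theorem and sample complexity of stationary stochastic programs. *Operations Research Letters*, 49(5):676–681, 2021.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
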